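# The Capacity Region of Two-User Multiple Access Wiretap Channels with Confidential and Open Messages and a Nearly Invertible, Less Noisy Main Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives converse results for the two-user discrete memoryless (DM) multiple access wiretap (MAC-WT) channel in which each user sends a confidential message and an open message. The legitimate receiver is assumed to be less noisy than the eavesdropper. We show that the region of Xu, Caire and Pan, enlarged by coded time sharing, is the capacity region if each input can be recovered from the legitimate output and the other input. The region remains exactly optimal when this recovery fails with a probability below an explicit threshold, provided that the eavesdropper has bounded likelihood ratios and obtains at most a fraction $\eta<1$ of the legitimate receiver's information. The threshold depends on these parameters, but $\eta$ may be arbitrarily close to one. Without the recovery assumption, the region contains $1-\eta$ times the capacity region, and this factor is the best possible even for degraded binary-input channels. Exact optimality can fail without the less noisy assumption, and it can fail for three users.

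## I. Introduction

Information theoretic secrecy protects a message through the noise of the channel and needs no shared key. For a single transmitter, its limits are known. In [1], Wyner determined the secrecy capacity when the eavesdropper observes a degraded version of the legitimate output. In [2], Csiszár and Körner removed the degradedness assumption.

Less is known for the multiple access wiretap (MAC-WT) channel. A degraded Gaussian model was treated in [3], and inner and outer bounds for a discrete memoryless (DM) channel with a weak eavesdropper were given in [4]. Reference [5] obtained an inner bound for confidential messages by using channel prefixing and coded time sharing. Open messages, which must be decoded but need not be hidden, were included in [6]. In [7], Xu, Caire and Pan amended the region of [6] and gave an achievable region for the DM channel. In [8], Xu, Wong and Caire enlarged this region and proved it under strong secrecy. They also noted that a matching converse is open in general, even for two users without open messages.

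In this paper, we determine the four-dimensional capacity region for a class of two-user channels in which the eavesdropper need not be weak. The legitimate receiver is less noisy than the eavesdropper, and it can recover either input once it is told the other. The recovery may be exact, as in the adder channel. It may also have a small error probability, if the less noisy ordering holds with a margin and the eavesdropper has bounded likelihood ratios. In particular, every eavesdropper channel with positive transition probabilities is covered once the main channel is close enough to noiseless. The capacity region is that of [7] with coded time sharing, and it can be strictly larger than the regions of [7] and [8].

The case of exact recovery is elementary. The difficulty in the noisy case is that a user who only jams can give its input any memory without losing rate. We control this memory with conditionally independent copies of the eavesdropper's past. Such copies come from the work on non-Shannon inequalities [9], [10], and averaging over their number is the pinning idea of [11], [12]. A comparison of total correlations, related to (11) below, is used for interference channels in [13].

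Furthermore, we show that degradedness alone does not make the single-letter regions of [5], [7], [8] optimal, even within a constant factor. We find the exact worst-case factor for our region, and we give examples showing that the restrictions to a less noisy receiver and to two users cannot be dropped.

## II. Channel Model

Let $\mathcal K=\{1,2\}$, let $\bar k$ be the user other than $k$, and let $\bar{\mathcal S}=\mathcal K\setminus\mathcal S$. The channel $p(y,z|x)$ has input $x=(x_1,x_2)$ and finite alphabets, with $d=\max\{|\mathcal X_1|,|\mathcal X_2|\}\ge2$. Its marginals $G(y|x)$ and $V(z|x)$ lead to the legitimate receiver and the eavesdropper, respectively. Logarithms are natural. The binary entropy function is $h$, and it satisfies $h(t)\le2\sqrt t$.

A code of length $n$ has the following parts:

- Four independent uniform messages. User $k$ has a secret message $M_k$ of rate $R_k^{\rm s}$ and an open message $W_k$ of rate $R_k^{\rm o}$.
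- Two encoders with independent private randomness, which map $(M_k,W_k)$ to $X_k^n$.
- A decoder which estimates all four messages from $Y^n$.

A rate tuple is achievable if it is the limit of the rates of a sequence of codes with $n\to\infty$, vanishing average error probability, and $\frac1nI(M_1,M_2;Z^n)\to0$. The capacity region $\mathscr C$ is the set of achievable tuples. Our converses use this weak criterion. All our achievability statements hold under strong secrecy, i.e., $I(M_1,M_2;Z^n)\to0$.

We describe the channel by numbers $\eta\ge0$, $\rho\in[1,\infty]$ and $\nu\ge0$ such that

$$I(U;Z)\le\eta\, I(U;Y)\quad\text{whenever }U\to X\to(Y,Z),\tag{1}$$

$$V(z|x)\le\rho\,V(z|x')\quad\forall z,x,x',\tag{2}$$

$$\Pr\{\hat X_k\ne x_k\mid X=x\}\le\nu\quad\forall x,\ \forall k\in\mathcal K.\tag{3}$$

In (1), the two inputs may be dependent, and $\eta\le1$ means that the legitimate receiver is less noisy [14]. A channel satisfying (2) is said to have likelihood ratios at most $\rho$, and $\rho=\infty$ imposes no condition. In (3), $\hat X_k$ is some estimate, possibly randomized, computed from $(Y,X_{\bar k})$.

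If $\nu=0$, we call the main channel invertible. A similar condition is used for interference channels in [15].

## III. Main Results

Let $\mathscr R$ be the set of nonnegative rate tuples which satisfy

$$\sum_{k\in\mathcal S}R_k^{\rm s}+\sum_{k\in\mathcal S\setminus\mathcal T}R_k^{\rm o}\le I(X_{\mathcal S};Y|X_{\bar{\mathcal S}},Q)-I(X_{\mathcal T};Z|Q),\quad\forall\,\mathcal T\subseteq\mathcal S\subseteq\mathcal K,\tag{4}$$

for some $p(q)p(x_1|q)p(x_2|q)$. Six mutual informations appear in (4), so seven values of $Q$ suffice by Carathéodory's theorem.

**Theorem 1.** *We have $\mathscr C=\mathscr R$, under both weak and strong secrecy, in each of the following cases.*

*(a) $\eta\le1$ and $\nu=0$.*

*(b) $\eta<1$, $\rho<\infty$ and*

$$\nu\le6^{-4}(d\rho)^{-4/(1-\eta)}.\tag{5}$$

*(c) The inputs are binary, $\nu<1/2$, $\eta\le(1-2\nu)^2/8$ and $\ln\rho\le(1-2\nu)^7/512$.*

*Proof:* See Section IV. □

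Case (b) is the main result, and its constants have not been optimized. Case (c) is a by-product of the same proof. The following corollary gives conditions which do not require the evaluation of $\eta$.

**Corollary 1.** *We have $\mathscr C=\mathscr R$ in each of the following cases.*

*(a) $V$ is $G$ followed by a channel with likelihood ratios at most $r<\infty$, and $\nu\le6^{-4}(dr)^{-4r}$.*

*(b) $\rho<\infty$, and $G$ and $V$ depend on $x$ only through a function $s(x_1,x_2)$ which is injective in each argument. For every input, $s(X)$ can be estimated from $Y$ with error probability at most $6^{-4}(2d\rho)^{-8\rho}$.*

*Proof:* See Appendix A. □

With $s(x)=x_1+x_2$, part (b) covers noisy adder channels. With $s(x)=x$, it covers every $V$ with positive entries, together with a neighborhood of the noiseless main channel.

**Remark 1.** The region of [7] is the convex hull of the regions (4) with constant $Q$ and with $[\cdot]^+$ applied to the right-hand sides. Reference [8] adds regions with no secret messages, and regions in which $R_{\bar k}^{\rm s}=0$ and

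$$R_k^{\rm s}\le[I(X_k;Y|X_{\bar k})-I(X_k;Z|X_{\bar k})]^+.\tag{6}$$

The regions of both papers can be strictly smaller than $\mathscr R$ under Theorem 1(a). Let $X_k=(C_k,B_k)$ be two bits, and let both receivers see $C=(C_1,C_2)$. If $C=(0,0)$, both also see $B_1\oplus B_2$. If $C=(1,1)$, the legitimate receiver sees $(B_1,B_2)$ and the eavesdropper sees $B_1$. Otherwise, both see $(B_1,B_2)$.

With constant $Q$, (4) gives $R_1^{\rm s}\le H(X_1|Z)\le\Pr\{C=(0,0)\}\ln2$ and $R_1^{\rm s}\le H(Y|Z)\le\Pr\{C=(1,1)\}\ln2$. By independence, one of these probabilities is at most $1/4$. The bound (6) is zero for $k=1$. Hence [7] and [8] give $R_1^{\rm s}\le\frac14\ln2$. In contrast, uniform bits with $C_1=C_2=Q$ give $R_1^{\rm s}=\frac12\ln2$ in $\mathscr R$.

To compare with regions which use channel prefixing, define

$$\beta_1=\sup\,[I(U_1;Y|U_2)-I(U_1;Z)],\qquad\beta_\Sigma=\sup\,[I(U_1,U_2;Y)-I(U_1,U_2;Z)],$$

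where the suprema are over $p(u_1,x_1)p(u_2,x_2)$. Every tuple in $\mathscr R$, or in the regions of [5], [7], [8], satisfies $R_1^{\rm s}\le\beta_1$ and $R_1^{\rm s}+R_2^{\rm s}\le\beta_\Sigma$. For (6), this follows by conditioning on the value of $X_{\bar k}$.

**Theorem 2.** *Let $\eta\le1$, with no condition on $\nu$ or $\rho$.*

*(a) An outer bound on $\mathscr C$ is obtained from (4) by adding $H(X_k|Y,X_{\bar k},Q)$ to the right-hand sides of the two inequalities with $\mathcal S=\mathcal T=\{k\}$.*

*(b) $(1-\eta)\mathscr C\subseteq\mathscr R\subseteq\mathscr C$.*

*(c) The factor $1-\eta$ cannot be improved. For every $\eta\in(0,1]$ and $\epsilon>0$, there is a degraded binary-input channel which satisfies (1), has $\rho\le3$, and has an achievable rate $R_1^{\rm s}>0$ with $\beta_1\le(1-\eta+\epsilon)R_1^{\rm s}$.*

*Proof:* See Appendix B. □

**Theorem 3.** *(a) For the noiseless binary adder main channel, there are eavesdroppers with $\rho$ arbitrarily close to one for which a secret sum rate larger than $\beta_\Sigma$ is achievable. Hence the assumption $\eta\le1$ cannot be removed from Theorem 1(a).*

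*(b) For three users, there are a fixed eavesdropper with $\rho=3$ and main channels arbitrarily close to noiseless for which the capacity region is strictly larger than the region (4) with $\mathcal K=\{1,2,3\}$.*

*Proof:* See Appendix C. □

## IV. Proof of Theorem 1

We assume $\eta\le1$ throughout this section. For a product input law $P$, write

$$f_{\mathcal S}(P)=I(X_{\mathcal S};Y|X_{\bar{\mathcal S}}),\qquad g_{\mathcal T}(P)=I(X_{\mathcal T};Z),$$

and abbreviate $f_{\{k\}},g_{\{k\}}$ as $f_k,g_k$. By (1) and the independence of the inputs,

$$g_{\mathcal T}\le\eta I(X_{\mathcal T};Y)\le\eta f_{\mathcal S},\qquad\mathcal T\subseteq\mathcal S.\tag{7}$$

Let $R_k=R_k^{\rm s}+R_k^{\rm o}$, and let a set subscript on a rate denote a sum. The left-hand side of (4) is then $R_{\mathcal S}-R^{\rm o}_{\mathcal T}$.

### A. Coding Scheme

We use the following known result.

**Lemma 1** ([8, Theorem 3] with $\mathcal K'=\mathcal K$). *Consider a DM MAC-WT channel with any number of users and a product input law. Every nonnegative tuple with $R_{\mathcal S}-R_{\mathcal T}^{\rm o}\le[f_{\mathcal S}-g_{\mathcal T}]^+$ for all $\mathcal T\subseteq\mathcal S$ is achievable under strong secrecy.*

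Take a tuple satisfying (4), and let $0<\epsilon<1$. For large $m$, there is a sequence $q^m$ in which each $q$ occurs at least $(1-\epsilon)mp(q)$ times. Apply Lemma 1 to $m$ uses of the channel, with input law $\prod_ip(x_{1i}|q_i)p(x_{2i}|q_i)$. The mutual informations add over the letters, and each letter has $f_{\mathcal S}-g_{\mathcal T}\ge0$ by (7). Hence $1-\epsilon$ times the tuple is achievable. Letting $\epsilon\to0$ gives $\mathscr R\subseteq\mathscr C$.

### B. Analysis of an arbitrary code

The less noisy ordering extends to blocks:

$$I(U;Z^j)\le I(U;Y^j)\quad\text{whenever }U\to X^j\to(Y^j,Z^j).\tag{8}$$

To see this, replace $Z_t$ by $Y_t$ one position at a time, applying (1) conditionally on the outputs at the other positions.

Fix a sequence of codes for an achievable tuple. The sequences $X_1^n$ and $X_2^n$ are independent, so the law $P_i=P_{1i}P_{2i}$ of the $i$-th input is a product. Define

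$$\gamma_i(\mathcal S)=I(Y_i;Y^{i-1}|X^n_{\bar{\mathcal S}}),\qquad\ell_i(\mathcal T)=g_{\mathcal T}(P_i)-I(X^n_{\mathcal T};Z_i|Z^{i-1}).\tag{9}$$

These measure the information that the legitimate receiver and the eavesdropper lose because the inputs have memory.

**Lemma 2.** *For all $\mathcal T\subseteq\mathcal S$,*

$$n(R_{\mathcal S}-R^{\rm o}_{\mathcal T})\le\sum_{i=1}^n\big[f_{\mathcal S}(P_i)-g_{\mathcal T}(P_i)+\ell_i(\mathcal T)-\gamma_i(\mathcal S)\big]+o(n).\tag{10}$$

*Moreover,*

$$\ell_i(\mathcal T)\le\eta\,\gamma_i(\mathcal K),\tag{11}$$

$$\ell_i(\{k\})\le\gamma_i(\{k\})+H(X_{ki}|Y_i,X_{\bar ki}).\tag{12}$$

*Proof:* Let $\Theta_k=(M_k,W_k)$. Fano's inequality and the secrecy constraint give

$$I(X_{\mathcal S}^n;Y^n|X^n_{\bar{\mathcal S}})\ge nR_{\mathcal S}+I(X^n_{\mathcal S};Y^n|\Theta_{\mathcal S},X^n_{\bar{\mathcal S}})-o(n),$$

$$I(X^n_{\mathcal T};Z^n)\le nR^{\rm o}_{\mathcal T}+I(X^n_{\mathcal T};Z^n|\Theta_{\mathcal T})+o(n).$$

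By the independence of the users and then (8),

$$I(X^n_{\mathcal T};Z^n|\Theta_{\mathcal T})\le I(X^n_{\mathcal S};Z^n|\Theta_{\mathcal S},X^n_{\bar{\mathcal S}})\le I(X^n_{\mathcal S};Y^n|\Theta_{\mathcal S},X^n_{\bar{\mathcal S}}).$$

Therefore,

$$n(R_{\mathcal S}-R^{\rm o}_{\mathcal T})\le I(X^n_{\mathcal S};Y^n|X^n_{\bar{\mathcal S}})-I(X^n_{\mathcal T};Z^n)+o(n).$$

Independence also gives $H(Y_i|X^n_{\bar{\mathcal S}})=H(Y_i|X_{\bar{\mathcal S}i})$. The chain rule now yields (10).

Since $H(Z_i|Z^{i-1},X^n_{\mathcal T})\le H(Z_i|X_{\mathcal Ti})$, we obtain from (1) and (8) that

$$\ell_i(\mathcal T)\le I(Z_i;Z^{i-1})\le\eta I(Y_i;Z^{i-1})\le\eta I(Y_i;Y^{i-1}),$$

which is (11).

Finally, $I(X_k^n;Z_i|Z^{i-1})\ge I(X_{ki};Z_i)-I(X_{ki};Z^{i-1})$. By (8) and independence,

$$\ell_i(\{k\})\le I(X_{ki};Z^{i-1})\le I(X_{ki};Y^{i-1}|X^n_{\bar k})\le\gamma_i(\{k\})+H(X_{ki}|Y_i,X_{\bar ki}).$$

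Lemma 2 follows. □

### C. Analysis of the eavesdropper's information

For $\nu>0$, the entropy term in (12) leaves a gap. We now remove this term when $P_{ki}$ has no small probabilities. We need two facts about channels which are close to the identity.

**Lemma 3.** *Let $N$ be a channel from a finite set to itself, with $N(a|a)\ge1-\nu$ for all $a$, where $\nu<1/2$.*

*(a) Let $V'$ be a channel on the same input set with likelihood ratios at most $r<\infty$. The matrix $F=N^{-1}V'$ has unit row sums and satisfies*

$$|F(z|a)-V'(z|a)|\le\frac{\nu(r-1)}{1-2\nu}\min_{a'}V'(z|a').\tag{13}$$

*In particular, $V'$ is a degraded version of $N$ if $\nu(r+1)\le1$.*

*(b) Let $U\to X\to\hat X$, where $\hat X$ is the output of $N$ and every input symbol has probability at least $p>0$. Then $I(U;\hat X)\ge\kappa I(U;X)$, where*

$$\kappa=\max\{1-3\sqrt\nu/p,\ p(1-2\nu)^2\}.\tag{14}$$

*Proof:* See Appendix A. □

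The next lemma is the main step of the converse.

**Lemma 4.** *Let $\nu<1/2$ and $\rho<\infty$, and let $L$ be a positive integer with $\nu(\rho^L+1)\le1$. If $P_{1i}(a)\ge p>0$ for all $a$, then, with $\kappa$ as in (14),*

$$\ell_i(\{1\})\le\Big(\eta+\frac1{\kappa L}\Big)\gamma_i(\{1\}).\tag{15}$$

*Proof:* Given $X_1^n$, draw $O_1,\dots,O_L$ from the conditional law of $(X_2^n,Z^{i-1})$, independently of each other and of all original variables. Write $O^j=(O_1,\dots,O_j)$. For $0\le j<L$,

$$\begin{aligned}
I(X_1^n;Z_i|Z^{i-1})&\overset{(a)}=I(X_1^n,O^j;Z_i|Z^{i-1})\\
&\ge I(X_{1i};Z_i|Z^{i-1},O^j)\\
&\ge I(X_{1i};Z_i|O^j)-I(X_{1i};X_2^n,Z^{i-1}|O^j)\\
&\overset{(b)}\ge I(X_{1i};Z_i)-I(O^L;Z_i)-I(X_{1i};O_{j+1}|O^j).
\end{aligned}$$

Step (a) holds because $O^j$ is independent of $Z^i$ given $X_1^n$. Step (b) uses the chain rule and the fact that $O_{j+1}$ and $(X_2^n,Z^{i-1})$ have the same law given $(X_1^n,O^j)$. Averaging over $j$ gives

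$$\ell_i(\{1\})\le I(O^L;Z_i)+\frac1LI(O^L;X_{1i}).\tag{16}$$

The pair $(O^L,X_1^n)$ is independent of $X_2^n$. Hence (1) gives

$$I(O^L;Z_i)\le\eta I(O^L;Y_i)\le\eta I(O^L;Y_i|X_{2i}).$$

For each value of $X_{2i}$, the estimate in (3) defines a channel $N$ as in Lemma 3. Part (b) of that lemma gives

$$\kappa I(O^L;X_{1i})\le I(O^L;Y_i|X_{2i}).$$

It remains to show that $I(O^L;Y_i|X_{2i})\le\gamma_i(\{1\})$. Split $O^L$ into $\tilde X$, the $L$ copies of $X_2^n$, and $\tilde Z$, the $L$ copies of $Z^{i-1}$. Since $\tilde X$ is independent of $(X_1^n,X_2^n,Y^n)$,

$$I(O^L;Y_i|X_{2i})=I(O^L;Y_i|X_2^n)=I(\tilde Z;Y_i|X_2^n,\tilde X).$$

Fix $X_2^n=x_2^n$ and the value of $\tilde X$. The channel from $X_1^{i-1}$ to $\tilde Z$ is then memoryless. At position $t$ it consists of $L$ independent observations of $X_{1t}$, so its likelihood ratios are at most $\rho^L$. By Lemma 3(a), it is a degraded version of $G(\cdot|\cdot,x_{2t})$. Data processing therefore gives

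$$I(\tilde Z;Y_i|X_2^n,\tilde X)\le I(Y^{i-1};Y_i|X_2^n,\tilde X)=\gamma_i(\{1\}).$$

Substituting these bounds into (16) proves (15). □

### D. Analysis of the weighted sum rates

Consider weights $0\le\mu_k\le\lambda_k\le1$. For $t\in[0,1)$, let $\mathcal S_t=\{k:\lambda_k>t\}$ and $\mathcal T_t=\{k:\mu_k>t\}$, so that $\mathcal T_t\subseteq\mathcal S_t$. Define

$$J(P)=\int_0^1\big[f_{\mathcal S_t}(P)-g_{\mathcal T_t}(P)\big]dt,\qquad J^*=\max_PJ(P),$$

where the maximum is over product laws. We will prove that, for all such weights,

$$\sum_k(\lambda_kR_k-\mu_kR_k^{\rm o})\le J^*.\tag{17}$$

We first show that (17) suffices. Explicitly,

$$J=\sum_k(\lambda_kf_k-\mu_kg_k)-\min(\lambda_1,\lambda_2)(f_1+f_2-f_{\mathcal K})-\min(\mu_1,\mu_2)(g_{\mathcal K}-g_1-g_2).$$

For independent inputs, $f_1+f_2\ge f_{\mathcal K}$ and $g_{\mathcal K}\ge g_1+g_2$. Hence $J$ is convex in $(\lambda,\mu)$. It is linear in $(f_1,f_2,f_{\mathcal K},g_1,g_2,g_{\mathcal K})$, and the time-shared values of this vector form a compact convex set. By the minimax theorem, there is one law $p(q)p(x_1|q)p(x_2|q)$ whose averaged $J$ bounds the left-hand side of (17) for all weights. Taking $\lambda$ and $\mu$ to be the indicator vectors of $\mathcal S$ and $\mathcal T$ gives (4).

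To prove (17), assume by scaling and symmetry that $\lambda_1=1\ge\lambda_2$. Let

$$e_i=\int_0^1\big[\ell_i(\mathcal T_t)-\gamma_i(\mathcal S_t)\big]dt.$$

After integrating (10) over $t$, it is enough to show that

$$J(P_i)+e_i\le J^*\quad\text{for every }i.\tag{18}$$

If $\lambda_2\ge\eta$, then (11) gives $e_i\le(\eta-\lambda_2)\gamma_i(\mathcal K)\le0$, and (18) holds.

Assume from now on that $\lambda_2<\eta$. For $t<\lambda_2$, the integrand of $e_i$ is nonpositive by (11). For $t\ge\lambda_2$, we have $\mathcal T_t\subseteq\mathcal S_t=\{1\}$. Hence

$$e_i\le(1-\lambda_2)\big[\ell_i(\{1\})-\gamma_i(\{1\})\big]^+.\tag{19}$$

**Case (a).** The entropy in (12) is zero, so $e_i\le0$.

**Case (b).** Set

$$A=(d\rho)^{1/(1-\eta)}\ge d,\qquad p=\frac1{6A^2},\qquad L=\Big\lceil\frac2{1-\eta}\Big\rceil.$$

Condition (5) says that $\sqrt\nu\le p/6$, so $\kappa\ge1/2$. Also $\rho^L\le A^3$, so $\nu(\rho^L+1)\le1$. If all probabilities of $P_{1i}$ are at least $p$, then Lemma 4 and (19) give $e_i\le0$.

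Otherwise, $P_{1i}(a)<p$ for some $a$. We show that $J(P_i)$ then falls short of $J^*$ by at least $e_i$. For every input law, Fano's inequality gives

$$H(X_1|Y,X_2)\le h(\nu)+\nu\ln d\le3\sqrt\nu\le p/2.\tag{20}$$

By (12) and (19), $e_i\le(1-\lambda_2)p/2$.

Let $B$ be Bernoulli$(p)$. Let user 1 send $a$ if $B=1$, and draw from $P_{1i}$ if $B=0$. Call the resulting law $P_1'$, and put $P'=P_1'P_{2i}$. Since $P_1'(a)\le2p$,

$$H(P_1')=H(X_1|B)+I(B;X_1)\ge(1-p)H(P_{1i})+p\ln\frac1{2p}.$$

Together with (20), this gives

$$f_1(P')-f_1(P_i)\ge p\ln\frac1{2p}-p\ln d-\frac p2.$$

Concavity in the law of $X_1$ gives $f_{\mathcal K}(P')-f_{\mathcal K}(P_i)\ge-2p\ln d$.

The divergence between any two output laws of $V$ is at most $\ln\rho$. Hence $I(B;Z)\le pD(P_{Z|B=1}\|P_{Z|B=0})\le p\ln\rho$, and

$$g_{\mathcal T}(P')\le I(B;Z)+I(X_{\mathcal T};Z|B)\le g_{\mathcal T}(P_i)+2p\ln\rho.$$

Combining the three estimates, we get

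$$\begin{aligned}
J(P')-J(P_i)&\ge(1-\lambda_2)p\Big(\ln\frac1{2p}-\frac12\Big)-2p\ln(d\rho)\\
&\ge(1-\lambda_2)p\Big(\ln3-\frac12\Big)\ge e_i.
\end{aligned}$$

The second step uses $\ln\frac1{2p}=\ln3+2\ln A$ and $\ln(d\rho)=(1-\eta)\ln A\le(1-\lambda_2)\ln A$. Thus (18) holds.

**Case (c).** Set $\theta=1-2\nu$, $p=\theta^4/256$ and $L=\lceil512/\theta^6\rceil$. Then $\kappa L\ge2$ and $\rho^L\le e^{2\theta}$. Since $(1-\theta)e^{2\theta}\le1+\theta$, we have $\nu(\rho^L+1)\le1$. If both probabilities of $P_{1i}$ are at least $p$, Lemma 4 again gives $e_i\le0$.

Otherwise, $J(P_i)\le h(p)+\eta\ln2\le\theta^2/4$, and $e_i\le g_1(P_i)\le\ln\rho$. A uniform $X_1$ gives

$$J^*\ge\ln2-h(\nu)-\ln\rho\ge\theta^2/2-\ln\rho.$$

Since $2\ln\rho\le\theta^2/4$, (18) holds. This completes the proof of Theorem 1.

## V. Conclusions

We determined the capacity region of the two-user DM MAC-WT channel with confidential and open messages for an invertible, less noisy main channel. The same region is exact under the explicit noise bound (5), for any $\eta<1$ and any finite $\rho$. For general less noisy channels, the region guarantees the fraction $1-\eta$ of capacity, and no larger fraction can be guaranteed. The capacity region of a general degraded channel is not determined here.

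## Appendix A: Proofs of Lemma 3 and Corollary 1

*Lemma 3(a).* Let $\Lambda=I-N$, and write $\operatorname{osc}v=\max v-\min v$ for a column vector $v$. Since

$$(\Lambda v)(a)=\sum_{a'}N(a'|a)\big(v(a)-v(a')\big),$$

we have $\|\Lambda v\|_\infty\le\nu\operatorname{osc}v$ and $\operatorname{osc}\Lambda v\le2\nu\operatorname{osc}v$. Hence $N^{-1}=\sum_{j\ge0}\Lambda^j$ exists, fixes constant vectors, and satisfies

$$\|N^{-1}v-v\|_\infty\le\frac{\nu\operatorname{osc}v}{1-2\nu}.$$

For $v=V'(z|\cdot)$, we have $\operatorname{osc}v\le(r-1)\min v$, which gives (13). If $\nu(r+1)\le1$, then $F\ge0$, so $F$ is a channel and $V'=NF$.

*Lemma 3(b).* Let $P$ be the law of $X$ and $P'$ its conditional law given $U=u$. Put $\Delta=P'-P$, $D=D(P'\|P)$ and $\hat D=D(P'N\|PN)$. It suffices to show that $\hat D\ge\kappa D$ and then average over $u$.

We have $D\le\sum_a\Delta(a)^2/P(a)\le\|\Delta\|_1^2/(2p)$ and $\|\Delta N\|_1\ge(1-2\nu)\|\Delta\|_1$. Pinsker's inequality gives $\hat D\ge p(1-2\nu)^2D$.

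For the other bound, let $\tau=\sqrt{2\nu}/p$. We may assume $0<\tau\le1$, since the claim is otherwise trivial. Let $\phi=P'/P$ and $\omega(s,c)=s\ln(s/c)-s+c$. The function $\omega$ is convex in $c$ and satisfies $0\le\omega(s,c)\le(s-c)^2/c$.

With $X\sim P$, we have $D=\mathbb E\,\omega(\phi(X),1)$. For every positive function $c$,

$$D-\hat D=\mathbb E\,\omega\big(\phi(X),\mathbb E[\phi(X)|\hat X]\big)\le\mathbb E\,\omega\big(\phi(X),c(\hat X)\big),$$

because the conditional mean minimizes the last expression. Choose $c=(1-\tau)\phi+\tau$.

When $\hat X=X$, convexity bounds the integrand by $\tau\omega(\phi(X),1)$. When $\hat X\ne X$, the integrand is at most $(\operatorname{osc}\phi)^2/\tau$, since $c\ge\tau$ and $\min\phi\le c\le\max\phi$. Also $(\operatorname{osc}\phi)^2\le\|\Delta\|_1^2/p^2\le2D/p^2$. Hence

$$D-\hat D\le\Big(\tau+\frac{2\nu}{\tau p^2}\Big)D=2\tau D\le\frac{3\sqrt\nu}pD.$$

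*Corollary 1(a).* Let $F$ be the degrading channel. Then (2) holds with $\rho=r$. For a fixed $y_0$, we have $F(\cdot|y)\ge F(\cdot|y_0)/r$ for all $y$. Thus $Z$ can be generated from a version of $Y$ which is erased with probability $1/r$, and (1) holds with $\eta=1-1/r$. Theorem 1(b) applies.

*Corollary 1(b).* Let $N$ be the channel from $s(X)$ to its estimate, and regard $V$ as a channel with input $s(X)$. The factor in (13) is at most $1/3$. Hence $V=NF$, where $F$ is a channel with likelihood ratios at most $(\rho+\frac13)/\frac23\le2\rho$. A correct estimate of $s(X)$, together with $X_{\bar k}$, determines $X_k$. Part (a) therefore applies with $r=2\rho$. □

## Appendix B: Proof of Theorem 2

*Part (a).* Apply (10) with $Q$ uniform on $\{1,\dots,n\}$. The term $\ell_i(\mathcal T)-\gamma_i(\mathcal S)$ is nonpositive if $\mathcal T=\emptyset$, and also if $\mathcal S=\mathcal K$, by (11). The two remaining cases are bounded by (12). The averaged single-letter quantities lie in the convex hull of a compact set, so we can pass to a convergent subsequence as $n\to\infty$.

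*Part (b).* By part (a), an achievable tuple satisfies $R_{\mathcal S}\le I(X_{\mathcal S};Y|X_{\bar{\mathcal S}},Q)$ for some $Q$ and all $\mathcal S$. By (7), $1-\eta$ times this tuple satisfies (4). The other inclusion was shown in Section IV-A.

*Part (c).* The construction combines repetition, as in [16], with jamming on a grid, as in [17]. Let

$$\psi(t)=\ln2-h\Big(\frac{1+t}2\Big).$$

Then $\psi''(t)=1/(1-t^2)$ and $t^2/2\le\psi(t)\le t^2$.

Fix $s>0$ and an integer $c\ge2$. For a large integer $m$, put $\delta=\sqrt{s/m}$ and $\zeta=\delta(1+c)\le1/2$. The inputs take values $\pm1$. Let $B\in\{\pm1\}$ have conditional mean $\delta(x_1+cx_2)$, and let $Y=(B,X_2)$. The eavesdropper sees $B$ with probability $\eta$ and an erasure otherwise. This channel is degraded, satisfies (1), and has $\rho\le3$.

We first bound $\beta_1$. We have $I(U_1;Y|U_2)\le I(U_1;Y|X_2)$ and $I(X_1;Z|U_1)\le I(X_1;Y|X_2,U_1)$. Hence

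$$\beta_1\le\max_P\big[I(X_1;B|X_2)-\eta I(X_1;B)\big].$$

Each of these mutual informations is an average of terms $\mathbb E\psi(b+\delta X_1)-\psi(b+\delta\mathbb EX_1)$, with constant $b$ and all arguments in $[-\zeta,\zeta]$. On this interval, $1\le\psi''\le1/(1-\zeta^2)$. Since $\operatorname{Var}X_1\le1$,

$$\beta_1\le\frac{\delta^2}2\Big(\frac1{1-\zeta^2}-\eta\Big).\tag{21}$$

Next, apply Lemma 1 to blocks of length $m$, with $f$ and $g$ now denoting block quantities. User 1 repeats a uniform sign $A_1$. User 2 draws $A_2$ uniformly from $\{-c,-c+2,\dots,c\}$ and sends conditionally independent signs of mean $A_2/c$.

Given $(A_1,A_2)$, the $B_i$ are independent with mean $\delta(A_1+A_2)$. The sum $A_1+A_2$ reveals $A_1$ when it equals $\pm(c+1)$, and leaves $A_1$ uniform otherwise. Therefore

$$g_1\le I(A_1;A_1+A_2)=\frac{\ln2}{c+1}.$$

The legitimate receiver can compute $\Phi=\sum_i(B_i-\delta cX_{2i})$. This statistic satisfies $\mathbb E[A_1\Phi]=m\delta$ and $\mathbb E\Phi^2\le m^2\delta^2+m$. By the Cauchy–Schwarz inequality,

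$$f_1\ge I(A_1;\Phi)=\mathbb E\psi(\mathbb E[A_1|\Phi])\ge\frac{(\mathbb E[A_1\Phi])^2}{2\,\mathbb E\Phi^2}\ge\frac s{2(1+s)}.$$

Also, $f_{\mathcal K}\ge H(X_2^m|A_2)$ grows linearly in $m$, while $g_{\mathcal K}\le m\zeta^2=s(1+c)^2$ stays bounded. Hence the constraints with $\mathcal S=\mathcal K$ are inactive for large $m$. With all other rates zero, Lemma 1 gives the following rate per channel use, whenever it is positive:

$$R_1^{\rm s}=\frac{\delta^2}2\Big(\frac1{1+s}-\frac{2\ln2}{s(c+1)}\Big).\tag{22}$$

Choose $s$ small, then $c$ large, and then $m$ large. The factor in parentheses in (22) approaches one, and that in (21) approaches $1-\eta$. This proves part (c). □

## Appendix C: Proof of Theorem 3

*Part (a).* As in [18], we compare the best single-letter rate with a two-letter rate. Let $X_k\in\{\pm1\}$ and $Y=(X_1+X_2)/2$. Let $Z\in\{\pm1\}$ have conditional mean $\delta X_1$, where $0<\delta\le0.4$. Then $\nu=0$ and $\rho=(1+\delta)/(1-\delta)$.

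We have $I(U_1,U_2;Y)\le H(Y)-H(X_1|U_1)$ and $I(U_1,U_2;Z)\ge I(X_1;Z)-H(X_1|U_1)$. Hence $\beta_\Sigma\le\max_P[H(Y)-I(X_1;Z)]$.

Let $m_k=\mathbb EX_k$ and $P_0=(\frac14,\frac12,\frac14)$. Under $P_0$, $\mathbb Ee^{tY}=\cosh^2(t/2)\le e^{t^2/4}$. The variational formula for divergence then gives $D(P_Y\|P_0)\ge(m_1+m_2)^2/4$. Therefore

$$H(Y)=\frac{3+m_1m_2}2\ln2-D(P_Y\|P_0)\le\frac32\ln2-\frac{\ln2}4(m_1^2+m_2^2).$$

Also, $I(X_1;Z)=\psi(\delta)-\psi(\delta m_1)\ge\psi(\delta)-\delta^2m_1^2$, and $\delta^2\le\frac14\ln2$. Thus $\beta_\Sigma\le\frac32\ln2-\psi(\delta)$.

Now use blocks of length two, and put $a=\delta^2/2$. User 1 draws $(x,x')$ with probability $(1+axx')/4$, and user 2 with probability $(1-axx')/4$. The terms linear in $a$ cancel at the legitimate receiver, and the output law is

$$P_0(y)P_0(y')\big[1-a^2(2y^2-1)(2y'^2-1)\big].$$

Hence the block quantities are

$$f_{\mathcal K}=3\ln2-\psi(a^2),\qquad g_{\mathcal K}=g_1=2\psi(\delta)-\psi(a\delta^2),\qquad g_2=0.$$

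Lemma 1 admits the secret block rates $f_1-g_1$ and $f_{\mathcal K}-f_1$, with zero open rates. Their sum per channel use is

$$\frac32\ln2-\psi(\delta)+\frac12\big[\psi(\delta^4/2)-\psi(\delta^4/4)\big]>\beta_\Sigma.$$

*Part (b).* The example uses rare pulses, as in the study of capacity per unit cost [19]. Let the inputs be bits, let $0<\epsilon\le0.1$, and let $Y=(Y_1,Y_2,X_3)$. Here $Y_2$ is $X_2$ flipped with probability $\epsilon$. If $X_2=0$, then $Y_1=X_1$. If $X_2=1$, then $Y_1$ is $X_1$ flipped independently with probability $\epsilon$.

The eavesdropper sees a bit with $\Pr\{Z=1|x\}=(1+x_2+x_3)/4$. Thus $\rho=3$, and $Y$ differs from $X$ with probability at most $2\epsilon$. Put $D_\epsilon=(1-2\epsilon)\ln\frac{1-\epsilon}\epsilon$, and note that $h(\epsilon)\le D_\epsilon-\frac18$.

For a product law with $p=\Pr\{X_2=1\}$, Pinsker's inequality gives

$$I(X_2;Y_2)=pD_\epsilon-D(P_{Y_2}\|P_{Y_2|X_2=0})\le pD_\epsilon-p^2,\qquad I(X_2;Z)\ge\frac{p(1-p)}8.$$

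Hence

$$f_1\le\ln2-ph(\epsilon),\qquad f_{\{1,2\}}-g_2\le\ln2-ph(\epsilon)+p\Big(D_\epsilon-\frac18\Big).$$

Suppose that a tuple in the three-user region (4) has $R_1^{\rm o}=\ln2-\pi h(\epsilon)$, where $0<\pi<1$. The first bound shows that the average of $p$ over $Q$ is at most $\pi$. The second bound then gives

$$R_2^{\rm s}\le\pi\Big(D_\epsilon-\frac18\Big).\tag{23}$$

Now use blocks of length $m=50$. User 1 sends independent uniform bits. User 2 repeats a Bernoulli$(\pi)$ bit $A_2$, and user 3 repeats a Bernoulli$(1/m)$ bit. Write $I_2=I(A_2;Y_2^m)$. The block quantities satisfy

$$f_1=m(\ln2-\pi h(\epsilon)),\qquad f_{\{1,2\}}=f_1+I_2,\qquad f_2\ge I_2.$$

Adding user 1 to $\mathcal T$ does not change $g_{\mathcal T}$. Adding user 3 to $\mathcal S$ raises $f_{\mathcal S}$ by $H(X_3^m)$, while adding it to $\mathcal T$ raises $g_{\mathcal T}$ by at most this amount. Hence, if $I_2\ge g_2$, Lemma 1 admits

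$$R_1^{\rm o}=\ln2-\pi h(\epsilon),\qquad R_2^{\rm s}=\frac{I_2-g_2}m,$$

with all other rates zero.

Let $\Pi_j$ be the law of $m$ independent Bernoulli$((1+j)/4)$ bits. Given $A_2=j$, the law of $Z^m$ is $\Omega_j=(1-\frac1m)\Pi_j+\frac1m\Pi_{j+1}$. We have $D(\Pi_1\|\Omega_0)\le\ln m$ and $D(\Pi_2\|\Omega_0)\le m\ln3$. By convexity,

$$g_2\le\pi D(\Omega_1\|\Omega_0)\le\pi\ln(3m).$$

As $\pi\to0$, we have $I_2=\pi mD_\epsilon-o(\pi)$. Since $\frac1{50}\ln150<\frac18$, the achievable rate $R_2^{\rm s}$ violates (23) for small $\pi$.

Finally, the region (4) is itself achievable for small $\epsilon$. Indeed, $V$ is then a degraded version of $G$ by Lemma 3(a), and the argument of Section IV-A applies to three users. The inclusion is therefore strict. □
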